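# On the Approximation of Monotone Graph Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Tamon showed that every monotone graph property can be approximated within error $\epsilon$ on the random graph $G(n,p)$ by a circuit of size $\exp(O(n\sqrt p\,\ln n/\epsilon))$. We study how far this bound can be improved. For fixed $\delta>0$, large $n$, and $n^{-1/3}\le\epsilon\le1/3$, we prove the following.

—If $(1+\delta)/n\le p\le1/2$, some nonexplicit monotone graph property with threshold $p$ requires size $\exp(\Omega(n\sqrt p\,\ln\min\{np,1/p\}/\epsilon))$.

—If $(1+\delta)/n\le p\le n^{-\delta}$, the worst-case size is $\exp(\Theta(n\sqrt p\,\ln(np)/\epsilon))$. So is the cost of learning monotone graph properties when $p$ is known.

For $(1+\delta)/n\le p\le1/2$, the construction also gives monotone graph properties that are sensitive to any prescribed noise rate $\omega(1/(n\sqrt p))$, which is optimal. The lower bound fails below the critical density: for fixed $np<1$ and fixed error, size $\exp(n^{1/2-\eta})$ suffices for some $\eta>0$.

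**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Circuit lower bounds, Fourier transform, learning, monotone graph properties, noise sensitivity, random graphs

## 1. *Introduction*

Bshouty and Tamon [1996] proved that the Fourier spectrum of a monotone function is concentrated on low degrees under every product distribution. They applied this to monotone graph properties, with clique and Hamiltonicity as examples. On $G(n,p)$, their argument gives $\epsilon$-approximating circuits of size $\exp(O(n\sqrt p\,\ln n/\epsilon))$.

That argument never uses the invariance of a graph property under relabeling of the vertices, and invariance is a strong restriction. For example, it follows from the work of Friedgut [1999] that monotone graph properties with coarse thresholds have polynomial-size approximators [Gamarnik et al. 2023]. One may therefore hope for a much better bound for all monotone graph properties.

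We show that above the critical density, symmetry saves at most a logarithmic factor in the exponent. When $p$ is polynomially small, we determine the saving up to a constant. Fix $\delta>0$, and let $(1+\delta)/n\le p\le1/2$ and $n^{-1/3}\le\epsilon\le1/3$.

—Some monotone graph property needs $\epsilon$-approximating circuits of size
$$\exp\Big(\Omega\Big(\frac{n\sqrt p}{\epsilon}\,\ln\min\{np,1/p\}\Big)\Big).$$
Learning the class takes as many membership queries.

—For known $p$, every monotone graph property can be learned from random examples, and approximated by a circuit, at cost
$$\exp\Big(O\Big(\frac{n\sqrt p}{\epsilon}\,\ln(np)\Big)\Big).$$

The two bounds match when $p\le n^{-\delta}$. In particular, for $p=n^{-\alpha}$ with fixed $0<\alpha<1$, the Bshouty–Tamon exponent is optimal, including its logarithm. At the Hamiltonicity threshold $p=\ln n/n$ and constant error, their exponent is $\sqrt n\,\ln^{3/2}n$, while the true worst case is $\sqrt{n\ln n}\,\ln\ln n$.

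For constant $np>1$ and constant error, the exponent is $\Theta(\sqrt n)$. We show that it drops by a power of $n$ for constant $np<1$. We do not treat $np\to1$. For $p=n^{-o(1)}$, a factor $\ln n/\ln(1/p)$ remains between our two exponents. The hard properties come from the probabilistic method and are not explicit.

Without symmetry, good lower bounds are known. For monotone functions of $N$ uniform bits, Blum et al. [1998] proved a learning lower bound of $2^{\Omega(\sqrt N)}$. Blais et al. [2015] raised it to $2^{\Omega(\sqrt N/\epsilon)}$ for $\epsilon\ge N^{-1/6}$ bounded away from $1/2$. Both rely on random monotone DNF formulas, as do Talagrand [1996] and Mossel and O'Donnell [2003]. Such a formula cannot simply be symmetrized. A term of the usable length $n\sqrt p$ has probability $e^{-O(n)}$, and closing it under relabeling supplies up to $n!$ ways to satisfy it.

With symmetry, the lower bounds we know concern restricted models. Gamarnik et al. [2023] derived lower bounds for circuits of small depth from sharp thresholds. Kiani et al. [2024] proved statistical query lower bounds for nonmonotone invariant functions. Our bounds hold for arbitrary circuits and arbitrary learners.

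The construction also settles how sensitive a monotone graph property can be to noise, in the sense of Benjamini et al. [1999], for $p$ in the above range. Lubetzky and Steif [2015] found a property of $G(n,1/n)$ whose sensitivity begins at noise rate $n^{-1/3}$. We reach every rate $\omega(1/(n\sqrt p))$, and no monotone function does better. This is $\omega(n^{-1/2})$ for constant $np>1$ and $\omega(1/n)$ for $p=1/2$.

Our hard property follows Talagrand's random DNF, with each variable replaced by the event that $G$ contains a copy of a random *pattern*. The main work is to find patterns with three features: each is rare, each tends to occur only once when it occurs, and their copies together are spread evenly over the edges of $G$. The upper bound rests on the fact that the low-degree spectrum avoids subgraphs with many cycles.

Sections 2 and 3 give the models and standard tools. Section 4 proves the spectral lemma and Section 5 constructs the patterns. Section 6 contains the lower bounds, Section 7 the algorithm, and Section 8 the subcritical case.

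## 2. *The Approximation and Learning Models*

We identify a graph on $[n]$ with its edge set. A *monotone graph property* is an increasing function $f$ from such graphs to $\{-1,+1\}$ that is invariant under permutations of $[n]$. Write
$$\mathrm{dist}(f,h)=\Pr_{G\sim G(n,p)}[f(G)\ne h(G)].$$
Let $\mathrm{Size}(n,p,\epsilon)$ be the least $S$ such that every monotone graph property is within distance $\epsilon$ of a Boolean circuit with at most $S$ gates of fan-in two.

A learner knows $n$, $p$ and $\epsilon$, and receives examples $(G,f(G))$ with $G\sim G(n,p)$. With probability at least $2/3$, it must output $h$ with $\mathrm{dist}(f,h)\le\epsilon$. In the lower bounds it may also make membership queries.

## 3. *Preliminaries*

Throughout,
$$d=np,\qquad w=n\sqrt p,\qquad \lambda=\ln\min\{d,1/p\}.$$
Until Section 8, we fix $0<\delta\le1$, take $n$ sufficiently large, and assume
$$\frac{1+\delta}{n}\le p\le\frac12,\qquad n^{-1/3}\le\epsilon\le\frac12-n^{-1/100}.\tag{1}$$
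The positive constants $c,C$ and all implied constants depend only on $\delta$.

For an edge set $F$, let $|F|$ be its number of edges and $v(F)$ the number of vertices it covers. Write $(n)_v=n(n-1)\cdots(n-v+1)$. We use the standard fact that, in a graph of maximum degree $D$, each edge lies in at most $(2eD)^{j-1}$ connected subgraphs with $j$ edges.

Consider a product distribution whose bits have means $\mu_i$ and standard deviations $\sigma_i$. The functions $\phi_S=\prod_{i\in S}(x_i-\mu_i)/\sigma_i$ form an orthonormal basis, and $\hat f(S)=E[f\phi_S]$. For Boolean $f$ and real $h$, we have $\Pr[f\ne\operatorname{sgn}h]\le\|f-h\|_2^2$.

*Fact 3.1* [Bshouty and Tamon 1996]. For monotone Boolean $f$,
$$\sum_S|S|\hat f(S)^2=\sum_i2\sigma_i|\hat f(\{i\})|\le2\Big(\sum_i\sigma_i^2\Big)^{1/2}.$$
This follows from their Lemmas 4.1 and 4.5 and Cauchy–Schwarz. On $G(n,p)$, it bounds the Fourier weight above degree $r$ by $2w/r$.

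*Fact 3.2* (see Boucheron et al. [2013]). Let $Y$ be a function of $M$ independent variables.

(a) (Efron–Stein.) If $Y$ takes values in a Euclidean space and $Y_i$ does not depend on the $i$th variable, then $E\|Y-EY\|^2\le\sum_iE\|Y-Y_i\|^2$.

(b) (McDiarmid.) If $Y$ is real and each variable can change it by at most $\Delta$, then $\Pr[Y\le EY-x]\le\exp(-2x^2/(M\Delta^2))$ for $x>0$.

*Fact 3.3* [O'Donnell 2014, Theorem 10.21]. If $h$ has degree at most $r$, then $\|h\|_4\le(9/p)^{r/4}\|h\|_2$ on $G(n,p)$.

## 4. *A Spectral Lemma*

The *excess* of an edge set $S$ is $\max_{F\subseteq S}(|F|-v(F))$. Friedgut [1999] used the principle that subgraphs unlikely to appear carry little Fourier weight, for subgraphs of bounded size. We need it for subgraphs of polynomial size.

LEMMA 4.1. *Let $d\le n^{1/20}$ and $n^{0.4}\le r\le n^{0.9}$, and put $g=\lceil25r\ln(45d)/\ln n\rceil$. Let $\mathcal T$ be the set of isomorphism types of edge sets with at most $r$ edges and excess at most $g$.*

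(a) *For any Boolean $f$, the sets of size at most $r$ whose type is not in $\mathcal T$ have total Fourier weight at most $1/n$.*

(b) *From each member of $\mathcal T$, one can delete at most $g$ edges so that every component has at most one cycle.*

(c) *Both $n^g$ and $|\mathcal T|$ are $d^{O(r)}$.*

PROOF. Averaging $f\phi_F$ over the coordinates in $F$ gives the function $\sum_{S\supseteq F}\hat f(S)\phi_{S\setminus F}$. Its absolute value is at most $E|\phi_F|\le(2\sqrt p)^{|F|}$. Hence
$$\sum_{S\supseteq F}\hat f(S)^2\le(4p)^{|F|}.$$
A set counted in (a) contains some $F$ with $x$ vertices and $x+y\le r$ edges, where $y>g$. For given $x$ and $y$, these $F$ contribute at most
$$\binom nx\binom{\binom x2}{x+y}(4p)^{x+y}\le(2e^2d)^x(2e\,xp)^y\le(15d)^rn^{-g/25}\le3^{-r}.$$
There are at most $r^2$ pairs $(x,y)$, which proves (a).

For (b), delete edges on cycles until each component with more edges than vertices has become unicyclic. The number of deletions is $|F|-v(F)\le g$, where $F$ is the union of these components.

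For (c), we have $n^g\le n(45d)^{25r}=d^{O(r)}$. At most $16^j$ types of trees and connected unicyclic graphs have $j$ edges. So at most $C^r$ types remain after the deletions, and $|\mathcal T|\le C^rn^{2g}$. □

For $T\in\mathcal T$, put $\Phi_T=\sum_{S\cong T}\phi_S$. The coefficients of a graph property depend only on the type of $S$. Its projection onto the span of the $\Phi_T$ therefore keeps all but $1/n$ of its weight up to degree $r$.

## 5. *Pattern Lemmas*

We begin with a regular graph that is far from having a symmetry. The model is a random lift [Amit and Linial 2002], and the proof is a union bound of the kind used by Kim et al. [2002].

A *partial relabeling* is a map $\rho:[u]\to[u]\cup\{*\}$ that is injective outside $\rho^{-1}(*)$. It *breaks* an edge $xy$ of a graph $K$ if $\rho(x)\rho(y)$ is not an edge of $K$.

LEMMA 5.1. *Let $D\ge120$, $s\ge\max\{D+1,500^2\}$ and $u=(D+1)s$. There is a random $D$-regular graph $K$ on $[u]$ with the following properties.*

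(a) *Any $j$ given pairs are all edges with probability at most $(6/s)^j$.*

(b) *For every value of $K$, a partial relabeling that moves $j$ vertices breaks at least $Dj/8$ edges.*

PROOF. Split $[u]$ into $D+1$ classes of size $s$. Join every two classes by an independent uniform perfect matching. Since $(s)_j\ge(s/e)^j$ for $j\le s$, any $j$ given pairs are all present with probability at most $(e/s)^j$.

Suppose $\rho$ moves $j\ge1$ vertices and violates (b). At least $Dj/2$ edges meet a moved vertex, and at most $j/2$ of them are mapped to themselves. So at least $Dj/4$ of them are mapped to different edges of $K$. Among these we can greedily select $i=\lceil Dj/12\rceil$ edges which, together with their images, form $2i$ distinct pairs. For fixed $\rho$, this event has probability at most
$$\binom{ju}{i}(e/s)^{2i}\le(24e^3/s)^i\le s^{-5j}.$$
There are at most $u^{2j}\le s^{4j}$ such maps. Thus (b) holds with probability at least $1/2$, and conditioning on it gives (a). □

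LEMMA 5.2 (PATTERN LEMMA). *There are integers $v\le n$ and $k$, and a random graph $H$ on $[v]$ with exactly $k$ edges, such that the following hold with $\beta=(n)_vp^k$.*

(P1) *$\ln n\le k\le wn^{-1/50}$ and $\beta\le e^{-k\lambda/25}$.*

(P2) *Every value of $H$ satisfies $\sum_\sigma p^{|\sigma H\setminus H|}\le2$, where $\sigma$ ranges over the injections $[v]\to[n]$.*

(P3) *Let $X=|H\cap\sigma H'|$, where $H'$ is an independent copy of $H$ and $\sigma$ is a uniform injection. Then $E[Xp^{-X}]=O(k^2/w^2)$.*

We prove this in two ranges of $p$. In both, we verify (P3) for each fixed $H$ as follows. We find weights $\omega$ on connected edge sets such that every $F\subseteq H$, with components $F_1,F_2,\dots$, satisfies
$$p^{-|F|}\Pr[F\subseteq\sigma H']\le2\prod_i\omega(F_i).\tag{2}$$
Since $Xp^{-X}\le\sum_{F\subseteq H\cap\sigma H'}|F|p^{-|F|}$, this gives
$$E[Xp^{-X}]\le2\Gamma e^{\Gamma},\qquad\text{where }\ \Gamma=\sum_{F\subseteq H\text{ connected}}|F|\,\omega(F).$$
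It then suffices to show that $\Gamma=O(k^2/w^2)$.

### 5.1. PROOF OF LEMMA 5.2 FOR $p\ge n^{-3/5}$

Take $H=K$ from Lemma 5.1, with $D=\lceil24\log_2n\rceil$ and $s=\lceil100D/p\rceil$. Then $k=Du/2=O(p^{-1}\ln^3n)$, so $k/w=O(n^{-1/10}\ln^3n)$. Also $n^u\le2^{k/12}$, so $\beta\le p^{11k/12}$. This proves (P1).

At most $n^{2j}$ injections move exactly $j$ vertices. By Lemma 5.1(b), each contributes at most $p^{Dj/8}\le n^{-3j}$. This proves (P2).

By Lemma 5.1(a), we have $\Pr[F\subseteq\sigma H']\le(u/n)^{v(F)}(6/s)^{|F|}$. So (2) holds with $\omega(F)=(u/n)^2(6/(sp))^{|F|}$, and
$$\Gamma\le k\Big(\frac un\Big)^2\sum_{j\ge1}(2eD)^{j-1}\Big(\frac6{sp}\Big)^j\le\frac{12ku^2}{sw^2}\le\frac{48k^2}{w^2}.\qquad\square$$

### 5.2. PROOF OF LEMMA 5.2 FOR $p<n^{-3/5}$

Here $d<n^{0.4}$ and $\lambda=\ln d$. Let $\ell$ be the least integer with $d^\ell\ge n^{0.55}$, and put $\tilde p=d^\ell/n$. Then
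$$2\le\ell=O(\ln n),\qquad n^{-0.45}\le\tilde p\le n^{-0.05}.$$
Take $K$ from Lemma 5.1, with $D=1000$ and $s=\lfloor n^{-0.0001}/\tilde p\rfloor$. Form $H$ by replacing each of the $m=Du/2$ edges of $K$ with a path of length $\ell$. We call these paths *threads* and the vertices of $K$ *branch vertices*.

*Proof of* (P1). We have $k=\ell m$ and $v=k-m+u\le k=O(n^{0.45}\ln n)$, while $w\ge\sqrt n$. Since $d^\ell\le n$,
$$\beta\le n^u\tilde p^{\,m}\le n^{-0.048m}\le d^{-k/25}.$$

*Proof of* (P2). From a given vertex, $H$ has at most $2D$ paths of any given length up to $\ell$.

Fix distinct $x,y\in[n]$. We first bound the sum of $p^{|P\setminus H|}$ over the $x$–$y$ paths $P\not\subseteq H$ of length $\ell$ in the complete graph. Suppose the edges of $P$ outside $H$ form $i\ge1$ maximal runs. There are at most $(\ell+1)^{2i}$ choices for the positions of these runs. Each of the two end stretches inside $H$, which may be empty, has at most $2D$ choices. Each of the $i-1$ inner stretches has at most $2Dv$ choices. A run of length $j$, whose ends are now fixed, contributes at most $n^{j-1}p^j=d^j/n$. So the sum is at most
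$$\theta:=\sum_{i\ge1}(\ell+1)^{2i}(2D)^{i+1}v^{i-1}d^\ell n^{-i}=O(\ell^2\tilde p).$$
In particular, $\theta\le n^{-0.04}$ and $m\theta=o(1)$.

Now fix $\sigma$ on the branch vertices, and suppose it moves $j$ of them. Let $\rho(x)=\sigma(x)$ if this is a branch vertex, and $\rho(x)=*$ otherwise. We sum over the images of the threads. An unbroken edge of $K$ contributes a factor of at most $1+\theta$.

The number of broken edges lies between $125j$ and $Dj$. If the thread of a broken edge is mapped into $H$, then one of its ends is mapped to a vertex of degree two in $H$. This can happen for at most $2j$ broken edges. Each of these contributes at most $2D$, and every other broken edge contributes at most $\theta$. Therefore
$$\sum_\sigma p^{|\sigma H\setminus H|}\le(1+\theta)^m\sum_{j\ge0}\big(n^2\,2^D(2D)^2\,\theta^{123}\big)^j=1+o(1).$$

*Proof of* (P3). The probability that $F\subseteq\sigma H'$ equals the expected number of embeddings of $F$ in $H'$, divided by $(n)_{v(F)}$. Since $v^2=o(n)$, this denominator is at least $n^{v(F)}/2$. We count embeddings one component at a time.

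A path with $h$ edges has at most $vD^{2+h/\ell}$ embeddings in any value of $H'$. We give it the weight
$$\omega=d^{-h}vD^{2+h/\ell}/n.$$

Any other connected $F\subseteq H$ consists of $j\ge1$ branch vertices, $i\le Dj/2$ whole threads that connect them, and $h$ further edges in at most $Dj$ partial threads. Thus $|F|=i\ell+h$ and $|F|-v(F)=i-j$.

If $F$ has a vertex of degree at least three, every embedding sends branch vertices to branch vertices. Otherwise $F$ is a cycle with $j\ge3$, and the same holds after one of $\ell$ rotations. There are at most $u^j$ choices for the images of the branch vertices, and at most $D^{Dj}$ for the partial threads. The whole threads require $i$ specified edges of the graph $K'$ underlying $H'$, and different components require different edges. By Lemma 5.1(a), inequality (2) holds with
$$\omega(F)=p^{-|F|}n^{-v(F)}\ell^{j-1}(D^Du)^j\Big(\frac6s\Big)^i=d^{-h}\ell^{j-1}\Big(\frac{D^Du}{n}\Big)^j\Big(\frac6{s\tilde p}\Big)^i.$$

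We split $\Gamma$ into three parts, noting that $w^2=nd$.

—Paths contribute at most $D^4(v^2/n)\sum_{h\ge1}hx^h$, where $x=D^{2/\ell}/d$. Since $x\le\min\{D/d,\,d^{-1/2}\}$, this is $O(k^2/w^2)$.

—Nonpaths with $j=1$ contribute $O(u^2/n)\sum_{h\ge3}h(h+1)^Dd^{-h}=O(k^2/w^2)$.

—For nonpaths with $j\ge2$, there are at most $uC^j$ choices of the branch vertices and whole threads. The sum of $d^{-h}$ over the partial threads is at most $(1-1/d)^{-Dj}$. Also $|F|\le Dj\ell$ and $(6/(s\tilde p))^i\le(Cn^{0.05})^j$. The contribution is therefore at most
$$u\sum_{j\ge2}\big(C\ell un^{-0.95}\big)^j=O\Big(\frac{\ell^2u^2}{nd}\cdot\frac{ud}{n^{0.9}}\Big)=O(k^2/w^2),$$
because $ud=O(n^{0.85})$. □

## 6. *Lower Bounds*

### 6.1. A RANDOM MONOTONE GRAPH PROPERTY

Let $a$ be a positive integer such that $t=ak/w$ lies in $[n^{-1/50},n^{1/3}]$. Define $b$ by $p^{-b}=\beta^{-a/4}$. By (P1),
$$\beta^a\le e^{-tw\lambda/25},\qquad b\ge c\,tw/\ln n.\tag{3}$$

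A *term* is a tuple of $a$ independent patterns from Lemma 5.2. A graph *satisfies* the term if it contains copies of the $a$ patterns whose union has at least $ak-b$ edges. This is a monotone graph property. By a union bound, $G(n,p)$ satisfies any fixed term with probability at most
$$q:=\big((n)_v\big)^ap^{ak-b}=\beta^{3a/4}.$$
Let $f_0$ be the disjunction of $M$ independent terms, and put $\pi(G)=\Pr_{f_0}[f_0(G)=1]$.

LEMMA 6.1. *There is a constant $C_0\ge1$ such that, for a suitable $M$,*
$$E_G\min\{\pi,1-\pi\}\ge\frac1{2+C_0t}\qquad\text{and}\qquad Mq^2\le\beta^{a/4}.$$

PROOF. Put $Z(G)=\beta^{-1}\Pr_H[G\text{ contains a copy of }H]$ and $z=EZ$. For fixed $H$, the number of embeddings of $H$ in $G$ has mean $\beta$. By (P2), its second moment is at most $2\beta$. Hence $1/2\le z\le1$.

For an edge $\xi$ of the complete graph, define
$$L_\xi(G)=\beta^{-1}E_H\big|\{\sigma:\xi\in\sigma H\subseteq G\}\big|,\qquad V(G)=\sum_\xi L_\xi(G)^2.$$
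Expanding the squares gives $EV=E[Xp^{-X}]=O(k^2/w^2)$. Moreover, $0\le Z(G)-Z(G\setminus\xi)\le L_\xi(G)$. So Efron–Stein gives $\operatorname{Var}Z=O(k^2/w^2)$.

Let $W(G)$ be the probability that $G$ satisfies a random term. Suppose $Z(G)>0$, and select one copy of each pattern that occurs in $G$. Conditioned on the random pattern occurring, its selected copy contains $\xi$ with probability at most $L_\xi/Z$. For $a$ independent such copies, the pairwise intersections therefore have expected total size at most $a^2V/Z^2$. By Markov's inequality,
$$(\beta Z)^a\Big(1-\frac{a^2V}{bZ^2}\Big)\le W\le(\beta Z)^a.\tag{4}$$

Put $U=16a^2V/b$, and call $G$ *good* if $Z\ge1/4$ and $U\le1/2$. By (3), $EU=O(t\ln n/w)$. By Chebyshev's inequality, $\Pr[Z<1/4]=O(n^{-1/25})$. Thus $G$ is good except with probability $o(\min\{t,1\})$.

For good $G$, let $y=\ln(W/(\beta z)^a)$. From (4) we get $|y|\le4a|Z-z|+2U$. Hence, for a constant $C_1\ge1$,
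$$E\big[|y|\,\mathbf 1_{\rm good}\big]\le C_1t.$$

Put $L=4C_1t+1$ and $M=\lceil e^x(\beta z)^{-a}\ln2\rceil$, where $x\in[-L,L]$ will be chosen below. By (3), $M\ge n^2$. Since $L=O(a)$ and $\beta\to0$,
$$Mq^2\le2^{a+1}e^L\beta^{a/2}\le\beta^{a/4}.$$

For good $G$, we have $1-\pi=(1-W)^M=2^{-\exp(x+y)}+O(1/M)$. The function $2^{-\exp(\cdot)}$ equals $1/2$ at zero and is $(1/e)$-Lipschitz. Therefore
$$\min\{\pi,1-\pi\}\ge\tfrac12\max\{0,1-|x+y|\}-O(n^{-2}).\tag{5}$$

If $C_1t\le1/4$, choose $x=0$. The required expectation is then at least $1/2-C_1t\ge1/(2+8C_1t)$.

Otherwise, with probability at least $2/3$, the graph $G$ is good and $|y|\le L-1$. For such $G$, the first term on the right of (5) has average $1/(4L)$ over $x\in[-L,L]$. So some $x$ gives expectation at least $1/(8L)\ge1/(64C_1t)$. In both cases, $C_0=64C_1$ suffices. □

THEOREM 6.2 (MAIN THEOREM). *Assume* (1), *and put*
$$\Lambda=\frac{1-2\epsilon}{\epsilon}\;n\sqrt p\;\ln\min\{np,1/p\}.$$
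*There is a distribution on monotone graph properties $f$, all with threshold function $p$, such that every Boolean function $h$ satisfies*
$$\Pr_f[\mathrm{dist}(f,h)\le\epsilon]\le\exp(-e^{c\Lambda}).$$

PROOF. Define $t_0$ by $\epsilon=1/(2+2C_0t_0)$, and take $a=\lfloor t_0w/k\rfloor$. By (1), we have $cn^{-1/100}\le t_0\le n^{1/3}$. By (P1), it follows that $t_0/2\le t\le t_0$. Lemma 6.1 and (3) now give
$$E_G\min\{\pi,1-\pi\}\ge\epsilon+\frac3n,\qquad \max\{q,\,Mq^2\}\le e^{-c\Lambda}.\tag{6}$$

For fixed $h$, the first inequality implies $E\,\mathrm{dist}(f_0,h)\ge\epsilon+3/n$. Replacing one term changes this distance by at most $2q$. By McDiarmid's inequality,
$$\Pr[\mathrm{dist}(f_0,h)\le\epsilon+1/n]\le\exp(-2e^{c\Lambda}/n^2).$$
Since $\Lambda\ge n^{0.48}$, the factor $n^2$ is absorbed by decreasing $c$.

Let $f(G)=-1$ if $|G|<\frac p2\binom n2$, let $f(G)=1$ if $|G|>\frac{3p}2\binom n2$, and let $f(G)=f_0(G)$ otherwise. Then $f$ is a monotone graph property with threshold function $p$. Chernoff's bound gives $\mathrm{dist}(f,f_0)\le1/n$. □

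COROLLARY 6.3. *Under* (1), *some monotone graph property with threshold function $p$ has no $\epsilon$-approximating circuit of size $e^{c\Lambda}$. Every learner for monotone graph properties needs $e^{\Omega(\Lambda)}$ examples and membership queries in total.*

PROOF. There are $\exp(O(S\ln S))$ circuits of size $S\ge n^2$, so the first claim follows by a union bound.

For the second, fix the learner's coins and unlabeled examples. If it sees at most $Q$ labels, it has at most $2^Q$ possible outputs. Its success probability on a random $f$ is then at most $2^Q\exp(-e^{c\Lambda})$. □

*Remark 6.4.* The exponent displayed in Theorem 6.1.2 of Bshouty and Tamon [1996] contains $\sqrt{n\,r(n)}$, where $r(n)$ is the threshold function. Their introduction has $n\sqrt{r(n)}$, as does their Theorem 6.2 when applied to $\binom n2$ variables. We have compared with the latter form. Corollary 6.3 shows that the former cannot be read literally.

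### 6.2. THE FOURIER SPECTRUM

The same properties show that the tail bound $2w/r$ is tight for graph properties, up to a constant.

THEOREM 6.5. *There is a constant $c_1>0$ such that, under* (1), *some monotone graph property $f$ satisfies*
$$\sum_{|S|>r}\hat f(S)^2\ge2\epsilon,\qquad\text{where }\ r=\Big\lfloor c_1\,\frac{1-2\epsilon}{\epsilon}\,n\sqrt p\Big\rfloor.$$

PROOF. Take $f_0$ as in the proof of Theorem 6.2. If $d>n^{1/20}$, let $P$ be the orthogonal projection onto the functions of degree at most $r$. Otherwise $n^{0.4}\le r\le n^{0.9}$, and we let $P$ project onto the span of the $\Phi_T$ of Section 4. In both cases, the weight of $f_0$ up to degree $r$ is at most $\|Pf_0\|_2^2+1/n$.

Let $A_i$ be the set of graphs that satisfy the $i$th term and no other. These sets are disjoint, and each has probability at most $q$. Removing the $i$th term changes $f_0$ by $2\cdot\mathbf 1_{A_i}$. So Efron–Stein gives
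$$E\|Pf_0\|_2^2\le\|2\pi-1\|_2^2+4E\sum_i\|P\mathbf 1_{A_i}\|_2^2.$$

In the first case, Hölder's inequality and Fact 3.3 give $\|P\mathbf 1_A\|_2^2\le(9/p)^{r/2}\Pr[A]^{3/2}$. The sum is thus at most $(9/p)^{r/2}\sqrt q$, and here $\ln(9/p)=O(\lambda)$.

In the second case, every unit vector $\psi$ satisfies
$$\sum_i\langle\psi,\mathbf 1_{A_i}\rangle^2\le q\sum_iE[\psi^2\mathbf 1_{A_i}]\le q.$$
The sum is thus at most $|\mathcal T|q=d^{O(r)}q$, and here $\lambda=\ln d$.

Either way, the sum is at most $e^{O(r\lambda)}\sqrt q$. By (6), this is at most $1/n$ when $c_1$ is small. The expected weight above degree $r$ is therefore at least $4E[\pi(1-\pi)]-5/n$, which is at least $2\epsilon$ by (6). □

COROLLARY 6.6. *Let $(1+\delta)/n\le p\le1/2$, and obtain $G'$ from $G\sim G(n,p)$ by resampling each pair independently with probability $\gamma$. If $\gamma n\sqrt p\to\infty$, there are monotone graph properties with $Ef\to0$ and $E[f(G)f(G')]\to0$. If $\gamma n\sqrt p\to0$, all monotone Boolean functions have $E[f(G)f(G')]\to1$.*

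PROOF. The correlation equals $\sum_S(1-\gamma)^{|S|}\hat f(S)^2$, which is at least $(Ef)^2$. For the first claim, apply Theorem 6.5 with $\epsilon\to1/2$ so slowly that (1) holds and $\gamma r\to\infty$. For the second, Fact 3.1 shows that the correlation is at least $1-2\gamma w$. □

## 7. *Learning Monotone Graph Properties*

Lemma 4.1 leaves only $d^{O(r)}$ coefficients to estimate, but each $\Phi_T$ can be a sum of $n^{\Omega(r)}$ basis functions. We approximate these sums by color coding [Alon et al. 1995]. Hopkins and Steurer [2017] used the same device to evaluate graph polynomials.

THEOREM 7.1. *Under* (1), *monotone graph properties can be learned from random examples in time $\exp(O(n\sqrt p\,\ln(np)/\epsilon))$. The same bound holds for $\mathrm{Size}(n,p,\epsilon)$.*

PROOF. Put $r=\lceil40w/\epsilon\rceil$. Suppose first that $d\le n^{1/20}$, so that Lemma 4.1 applies. Let $n_T$ be the number of edge sets of type $T$. Isomorphisms between members of $\mathcal T$ can be counted by trying all images of the edges deleted in Lemma 4.1(b). Hence $\mathcal T$ and the numbers $n_T$ can be listed in time $d^{O(r)}$.

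Let $T$ have $x\le2r$ vertices, and choose a random coloring $\kappa:[n]\to[x]$. Consider the sum of $\phi_S$ over the copies $S$ of $T$ whose vertices receive all $x$ colors. By inclusion–exclusion, it equals
$$\frac1{|\mathrm{Aut}\,T|}\sum_{I\subseteq[x]}(-1)^{x-|I|}\sum_{\psi:V(T)\to\kappa^{-1}(I)}\ \prod_{ij\in T}\phi_{\psi(i)\psi(j)},$$
where a loop has value zero. Once the images of the endpoints of the deleted edges are fixed, the inner sum is computed by dynamic programming over trees and unicyclic graphs. The total time is $2^xn^{2g+O(1)}=d^{O(r)}$.

A given copy receives all colors with probability $x!/x^x\ge e^{-2r}$. Divide by this probability, and average over $\lceil ne^{2r}\rceil$ independent colorings. The result is
$$\tilde\Phi_T=\sum_{S\cong T}\alpha_S\phi_S,\qquad E\alpha_S=1,\qquad\operatorname{Var}\alpha_S\le1/n.$$

Let $c_T$ be the average of $f(G)\tilde\Phi_T(G)/n_T$ over $Q=n|\mathcal T|$ examples, with fresh colorings for each example. Its mean is $\hat f(S)$ for $S\cong T$, and its variance is at most $2/(n_TQ)$. With fresh colorings once more, put $h=\sum_Tc_T\tilde\Phi_T$. By Parseval's identity, Fact 3.1 and Lemma 4.1(a),
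$$E\|f-h\|_2^2\le\frac\epsilon{20}+\frac1n+\sum_{T}\sum_{S\cong T}\Big(\hat f(S)^2\operatorname{Var}\alpha_S+\operatorname{Var}(c_T)\,E\alpha_S^2\Big)\le\frac\epsilon{20}+\frac6n.$$
By Markov's inequality, $\operatorname{sgn}h$ has error at most $\epsilon$ with probability at least $0.9$. Polynomially many bits of precision suffice throughout, so the hypothesis is a circuit of size $d^{O(r)}$.

If $d>n^{1/20}$, estimate each coefficient of degree at most $r$ separately, as in Linial et al. [1993] and Bshouty and Tamon [1996]. This costs $n^{O(r)}=d^{O(r)}$. □

COROLLARY 7.2. *If $(1+\delta)/n\le p\le n^{-\delta}$ and $n^{-1/3}\le\epsilon\le1/3$, then*
$$\ln\mathrm{Size}(n,p,\epsilon)=\Theta\Big(\frac{n\sqrt p\,\ln(np)}{\epsilon}\Big).$$
*The logarithms of the optimal learning time and of the optimal number of labels have the same order, with or without membership queries.*

PROOF. Here $\lambda\ge\delta\ln(np)$. Combine Corollary 6.3 with Theorem 7.1. □

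## 8. *Approximating Below the Critical Density*

For fixed $np>1$ and fixed $\epsilon\le1/3$, Corollary 7.2 gives $\ln\mathrm{Size}=\Theta(\sqrt n)$. We finish by showing that the lower bound does not extend to $np<1$. Constants may now depend on $d$ and $\epsilon$.

THEOREM 8.1. *For each fixed $0<d<1$, there is $\eta>0$ such that $\mathrm{Size}(n,d/n,\epsilon)\le\exp(n^{1/2-\eta})$ for every fixed $\epsilon>0$ and all large $n$.*

PROOF. Let $\mathcal C$ be the set of types of connected graphs with at most one cycle and at most $B\ln n$ vertices. It includes the isolated vertex $\bullet$, for which we put $v(\bullet)=1$. For a large constant $B$, all components of $G(n,d/n)$ lie in $\mathcal C$ with probability $1-o(1)$ [Erdős and Rényi 1960]. Condition on this event. We have $|\mathcal C|=n^{O(1)}$, and the numbers $X_T$ of components of each type can be computed in polynomial time.

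We first compare these counts with independent ones. Put $\theta=p/(1-p)$, and let the $Y_T$ be independent Poisson variables with means
$$\nu_T=(de^{-d}/\theta)^{v(T)}\,\theta^{|T|}/|\mathrm{Aut}\,T|.$$
Exactly $n!/\prod_T(x_T!\,|\mathrm{Aut}\,T|^{x_T})$ graphs on $[n]$ have a given feasible vector of counts $(x_T)$. Hence $X$ is distributed as $Y$ conditioned on $R=n$, where $R=\sum_Tv(T)Y_T$.

Let $\gamma=de^{1-d}<1$. By Cayley's formula, the trees with $x$ vertices have total mean
$$\theta^{-1}x^{x-2}(de^{-d})^x/x!=O(n\gamma^x).$$
The unicyclic types with $x$ vertices have total mean at most $\gamma^x$. The identity $\sum_{x\ge1}x^{x-1}(de^{-d})^x/x!=d$ now gives $ER=n+O(1)$ when $B$ is large. Also $\operatorname{Var}R=O(n)$.

Since $\nu_\bullet=\Theta(n)$, every value of $Y_\bullet$ has probability $O(n^{-1/2})$. Every value within $O(\sqrt n)$ of its mean has probability $\Omega(n^{-1/2})$. Chebyshev's inequality for $R-Y_\bullet$ therefore gives $\Pr[R=n]=\Omega(n^{-1/2})$. It follows that, for every vector $x$,
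$$\Pr[(X_T)_{T\ne\bullet}=x]\le C\Pr[(Y_T)_{T\ne\bullet}=x].\tag{7}$$

Now let $f$ be a monotone graph property. Define $F(x)$ to be the value of $f$ on the graph with these components, padded with isolated vertices. Put $F(x)=1$ if the components need more than $n$ vertices. Then $F$ is increasing in every count. By (7), it suffices to approximate $F$ within $\epsilon/(2C)$ under the independent counts.

Call a type *small* if it has at most $0.1\ln n$ vertices. There are at most $n^{0.15}$ small types. The other types have total mean $O(n^{1-\eta'})$, where $\eta'=\min\{1/2,\;0.1\ln(1/\gamma)\}$. If some small count exceeds $n$, we output $1$. We build a separate circuit for each of the at most $(n+1)^{n^{0.15}}$ remaining vectors of small counts.

Replace each other count $Y_T$ by a sum of $n^3$ independent bits of mean $\nu_T/n^3$. This changes the joint law by at most $\sum_T\nu_T^2/n^3=o(1)$ in total variation. With the small counts fixed, $F$ becomes a monotone function of $n^{O(1)}$ independent bits of total variance $O(n^{1-\eta'})$. By Fact 3.1, it is within $\epsilon/(4C)$ of the sign of a polynomial of degree $O(n^{(1-\eta')/2})$. This sign has a circuit of size $\exp(O(n^{(1-\eta')/2}\ln n))$.

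Given a count, the circuit generates the corresponding bits by placing that many ones in random positions. Fixing these random choices suitably gives a deterministic circuit with no larger error. Any $\eta<\eta'/2$ now suffices. □
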